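# Convexity of the Multilevel Monte Carlo Cost Functional in Robust Optimization of PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the multilevel Monte Carlo (MLMC) approximation of a tracking type cost functional with a variance penalty, constrained by a diffusion equation with a lognormal coefficient. The approximation has negative weights, so it need not be convex. We determine how many samples make it convex. For Lipschitz coefficients, nearly matching necessary and sufficient conditions are proved for arbitrary grid transfer operators. For finite volumes with linear interpolation, a fixed number of samples on the finest level suffices, provided that the sample sizes grow geometrically toward the coarsest level. This number depends neither on the mesh nor on the regularization parameter, which may be zero. For linear finite elements the same holds if the growth factor is larger than four, and fails if it is smaller. With piecewise constant interpolation and no regularization, the finest level needs at least of order $m^4$ samples, where $m$ is the number of grid points per direction. For the untruncated exponential covariance, whose realizations are not Lipschitz, the threshold with linear interpolation is $m^{1+o(1)}$ in every space dimension.

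**Key words.** Robust optimization, stochastic PDEs, multilevel Monte Carlo, Hessian, convexity, grid transfer

**AMS subject classifications.** 35Q93, 65C05, 65K10, 65N55, 60B20

## 1. Introduction

We consider the robust control of an elliptic partial differential equation (PDE) with a random coefficient. Van Barel and Vandewalle [19] proposed to compute the gradient and Hessian of this problem by the multilevel Monte Carlo (MLMC) method [9]; see also [20]. They showed that, for fixed samples, the results are the exact derivatives of the MLMC estimator $\hat J$ of the cost functional, and they applied conjugate gradient methods to $\hat J$. This presupposes that $\hat J$ is convex. However, $\hat J$ is a difference of convex quadratic functions, and if it is not convex it has no minimum.

The obvious way to guarantee convexity is to make the error in the Hessian smaller than the regularization parameter $\alpha$. This takes of order $\alpha^{-2}$ samples. Yet [19] reports convergence for $\alpha=10^{-6}$ with fewer than $10^5$ samples on the coarsest level and about twenty on the finest. We ask how many samples convexity really requires.

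Later work has mostly avoided the issue. Nobile and Vanzan exclude MLMC from [14] because it may not preserve convexity, and in [15] they combine the solutions of several single level problems instead. Multilevel stochastic gradient methods [2, 11] draw new samples in each step and never minimize $\hat J$. Error bounds for sample average approximation, such as [13], use positive weights and the convexity supplied by $\alpha$. In covariance estimation, the analogous loss of definiteness is prevented by changing the estimator [12]. The closest work on grid transfer is that of Briant et al. [4], who analyze its effect on the variance of MLMC for circulant problems. We know of no earlier sample size threshold for the convexity of $\hat J$.

Let the finest grid have $m_L$ points per direction, and let the number of samples grow by a factor $2^\nu>1$ from each level to the next coarser one. Our results for the hardest case, $\alpha=0$, are as follows, apart from logarithmic factors at exceptional values of $\nu$.

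| Field | Discretization and prolongation | Threshold for the finest level sample size |
|---|---|---|
| Lipschitz | finite volumes, linear interpolation | $1$ |
| Lipschitz | linear finite elements, inclusion | $1+m_L^{2-\nu}$ |
| Lipschitz | finite volumes, piecewise constant | $m_L^4+m_L^{6-\nu}$ |
| untruncated exponential covariance | finite volumes, linear interpolation | $m_L^{1+o(1)}$ |

Above the threshold, the MLMC Hessian is spectrally equivalent to the exact one with high probability. The first row is the setting of the linear experiments in [19], where the field is a truncated Karhunen–Loève (KL) expansion. Its explanation lies in a side observation of that paper: repeated linear interpolation between cell centers smooths a function [19, Figure 2]. This interpolation is Chaikin's subdivision scheme [5], and it is stable in a discrete $H^2$ norm. We show that this norm governs convexity. Norms of iterated prolongations, and their link with subdivision, are familiar from multigrid theory [6, 8, 16].

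Section 2 sets up the problem. Section 3 shows that the Hessian on one level can be sampled with a relative error that does not depend on the mesh. Section 4 proves the convexity criterion, and Section 5 evaluates it for the three prolongations. Section 6 treats the untruncated field. Consequences for the optimization are given in Section 7, and Section 8 concludes.

## 2. Model problem and cost functional

Let $D\subset\mathbb R^d$ be a convex polytope. The state $y$ and the control $u$ are related by $-\nabla\cdot(k\nabla y)=u$ on $D$, with $y=0$ on $\partial D$. The cost functional is
$$
\mathbb E[\|y-y_D\|^2]+\gamma\,\mathbb E[\|y-\mathbb E[y]\|^2]+\alpha\|u\|^2,\qquad \gamma\ge0,\quad 0\le\alpha\le1 .
$$
Here $(\cdot,\cdot)$ and $\|\cdot\|$ are the inner product and norm of $L^2(D)$, and $\|\cdot\|$ also denotes the operator norm. Constants in $\lesssim$ and $\asymp$ may depend on $D$, $\gamma$, the law of $k$, the mesh family and fixed exponents. They never depend on $\alpha$, the levels or the sample sizes.

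### 2.1. Stochastic field

Let $k=e^z$, with extreme values $k_{\min}$ and $k_{\max}$. Let $\Lambda$ be the Lipschitz constant of $z$, and put $\Gamma=(1+\Lambda)/k_{\min}$. Except in Section 6 and the appendix, we assume the following.

- **(A1)** $\Gamma$ has finite moments of all orders.
- **(A2)** $\mathbb P[\Gamma<\epsilon]>0$ for every $\epsilon>0$.

Assumption (A2) is used only for necessary conditions. Some such assumption is needed there, since a deterministic $k$ always gives a convex $\hat J$.

A Gaussian field $z$ with Lipschitz realizations satisfies (A1) by Fernique's theorem. It satisfies (A2) if $z=\xi f+\tilde z$, where $\xi$ is a standard normal variable independent of $\tilde z$ and $f$ is Lipschitz and positive on $\bar D$. Indeed, $\Gamma\to0$ as $\xi\to\infty$. This covers every KL truncation of the exponential covariance
$$
\operatorname{Cov}[z(x),z(x')]=\sigma^2\exp(-\|x-x'\|_1/\lambda) \tag{2.1}
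$$
on $[0,1]^d$, whose first eigenfunction is positive.

### 2.2. Discretization

Put $m_\ell=2^\ell m_0$ and $h_\ell=1/m_\ell$. On level $\ell$ the state equation is $A_\ell(k)y=v$ in a space $V_\ell\subset L^2(D)$. We consider two discretizations.

*Finite volumes (FV).* Here $D=(0,1)^d$, and $V_\ell$ consists of the piecewise constants on $m_\ell^d$ equal cubes. At a cell center $x$,
$$
(A_\ell v)(x)=h_\ell^{-2}\sum_{x'}k_{xx'}\,(v(x)-v(x')),\qquad k_{xx'}=k\big(\tfrac{x+x'}2\big).
$$
The sum is over the $2d$ neighboring centers, with $v(x')=-v(x)$ if $x'\notin D$. Consequently
$$
(A_\ell v,v)=\tfrac12h_\ell^{d-2}\sum_x\sum_{x'}k_{xx'}(v(x)-v(x'))^2. \tag{2.2}
$$

*Finite elements (FE).* Here $V_\ell\subset H_0^1(D)$ consists of the piecewise linear functions on nested, shape regular, quasi-uniform simplicial meshes of width $\asymp h_\ell$, and $(A_\ell v,v')=(k\nabla v,\nabla v')$. We assume that each refinement subdivides every simplex, and that some simplex of the coarsest mesh does not meet $\partial D$.

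Let $B_\ell=A_\ell(1)$. In both cases
$$
k_{\min}B_\ell\le A_\ell\le k_{\max}B_\ell,\qquad i^{2/d}\lesssim\lambda_i(B_\ell)\lesssim m_\ell^2, \tag{2.3}
$$
where $\lambda_i$ is the $i$th smallest eigenvalue. For FV, the eigenvectors of $B_\ell$ are $e_\xi(x)=\prod_a\sin(\pi\xi_ax_a)$ with $\xi\in\{1,\dots,m_\ell\}^d$. They have norm $\asymp1$ and eigenvalue $\asymp|\xi|^2$.

### 2.3. Multilevel cost functional

Let $I_\ell^L:V_\ell\to V_L$ be any linear prolongations, with $I_L^L$ the identity, and let $I_L^\ell$ be their adjoints. For $j=0,\dots,L$, draw $n_j\ge2$ samples $k_{j,i}$, all independent. The index $i$ is taken modulo $n_j$. With $y_i=A_\ell(k_{j,i})^{-1}v$ and a discretized target $y_{D,\ell}$, put
$$
\hat J_\ell^j(v)=\frac1{n_j}\sum_{i=1}^{n_j}\Big(\|y_i-y_{D,\ell}\|^2+\frac\gamma2\|y_i-y_{i-1}\|^2\Big).
$$
The second term is the cyclic variance estimator of [19, §6.2]. The functional of [19, §6.3], for $u\in V_L$, is
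$$
\hat J(u)=\alpha\|u\|^2+\sum_{\ell=0}^L\big(\hat J_\ell^\ell(I_L^\ell u)-\hat J_{\ell-1}^\ell(I_L^{\ell-1}u)\big).
$$
Throughout, quantities on level $-1$ are zero. The mean $J=\mathbb E[\hat J]$ is the cost functional discretized on level $L$.

To describe the Hessian, define $G_\ell(k)=A_\ell(k)^{-1}B_\ell$ and $T_\ell=B_\ell^{-1}I_L^\ell$. With $G=G_\ell(k)$ and $G'=G_\ell(k')$, let
$$
\Psi_\ell(k,k')=\tfrac12(G^*G+G'^*G')+\tfrac\gamma2(G-G')^*(G-G'),
$$
$$
X_\ell^j=\frac1{n_j}\sum_{i=1}^{n_j}\Psi_\ell(k_{j,i},k_{j,i-1}),\qquad X_\ell=\mathbb E[X_\ell^j].
$$
The Hessians of $\hat J$ and $J$ are $2\hat H$ and $2H$, where
$$
\hat H=\alpha I+\sum_{\ell=0}^L\big(T_\ell^*X_\ell^\ell T_\ell-T_{\ell-1}^*X_{\ell-1}^\ell T_{\ell-1}\big),\qquad H=\alpha I+T_L^*X_LT_L. \tag{2.4}
$$
We measure the relative error by
$$
\mathcal E=\|H^{-1/2}(\hat H-H)H^{-1/2}\|.
$$
Since $(1-\mathcal E)H\le\hat H\le(1+\mathcal E)H$, the functional $\hat J$ is strictly convex if $\mathcal E<1$.

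## 3. Estimator for the Hessian

Sample means of bounded operators need not converge in norm at a rate independent of the dimension. Here they do, because $G_\ell$ is a multiplication operator plus a remainder with decaying singular values.

Let $M_\ell(g)$ multiply the nodal values of a function in $V_\ell$ by those of $g$. Then $M_\ell(g)M_\ell(g')=M_\ell(gg')$ and $\|M_\ell(g)\|\lesssim\|g\|_\infty$. The Schatten norm $\|\cdot\|_{S_q}$ is the $\ell^q$ norm of the singular values.

**Lemma 3.1 (Structure of the solution operator).** *Let $q>\max(d,2)$, let $r_\ell$ be the largest cell diameter on level $\ell$, and put $g=e^{-r_\ell\Lambda}/k$. With constants independent of $k$,*
$$
\|g\|_{W^{1,\infty}}+\|G_\ell-M_\ell(g)\|_{S_q}+\|G_\ell^*-M_\ell(g)\|_{S_q}\lesssim\Gamma .
$$
*Moreover, $\|G_\ell\|\lesssim\Gamma$ and $\|G_\ell^{-1}\|\lesssim(1+\Lambda)e^{r_0\Lambda}k_{\max}$.*

*Proof.* We drop the index $\ell$. The bound on $g$ is immediate, and
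$$
0\le1-g(x)k(x')\le2r\Lambda\qquad\text{if }|x-x'|\le r. \tag{3.1}
$$
We claim that $E=(B-M(g)^*A)B^{-1/2}$ satisfies $\|E\|\lesssim\Lambda$. For FV, $M(g)$ is self-adjoint and
$$
(Bp-M(g)Ap)(x)=h^{-2}\sum_{x'}(1-g(x)k_{xx'})(p(x)-p(x')).
$$
The claim then follows from (2.2) and (3.1). For FE,
$$
(Bp,v)-(Ap,M(g)v)=\big(\nabla p,\ \nabla v-k\nabla(M(g)v)\big).
$$
On a simplex with vertices $x_i$ and barycentric coordinates $b_i$, the second argument equals $\sum_i(1-g(x_i)k)\,v(x_i)\nabla b_i$. By (3.1) its $L^2(D)$ norm is $\lesssim\Lambda\|v\|$, which proves the claim.

Now
$$
G^*-M(g)^*=E\,(B^{1/2}A^{-1}B^{1/2})\,B^{-1/2}.
$$
By (2.3), the middle factor has norm at most $1/k_{\min}$ and $\|B^{-1/2}\|_{S_q}\lesssim1$. This bounds $G-M(g)$. For FE we also have $\|M(g)v-gv\|\lesssim h\Gamma\|v\|$, and hence $\|M(g)-M(g)^*\|_{S_q}\lesssim h^{1-d/q}\Gamma$. This bounds $G^*-M(g)$. The last assertion follows from $AB^{-1}=M(1/g)^*(I-EB^{-1/2})$. ∎

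We use the following standard inequality. Let $2\le q<\infty$, and let $\mathcal X$ be $\mathbb R$, $W^{1,q}(D)$ or $S_q$. Independent centered $\mathcal X$-valued random variables satisfy
$$
\Big\|\sum_i\Xi_i\Big\|_{L^q(\Omega;\mathcal X)}\le C_q\Big(\sum_i\|\Xi_i\|_{L^q(\Omega;\mathcal X)}^2\Big)^{1/2}, \tag{3.2}
$$
with $C_q$ independent of the matrix size. This is the type 2 property combined with Kahane's inequality [10, Chapters 4 and 9]. For $S_q$ the type 2 property is due to [17].

The pairs $(i,i-1)$ of a cycle can be split into at most three classes, each consisting of disjoint pairs. The terms within a class are independent, so (3.2) also applies to the cyclic sums above, with a larger constant.

**Lemma 3.2 (Mesh independent sampling error).** *We have $X_\ell\asymp I$ and, for every $q<\infty$,*
$$
\mathbb E[\|X_\ell^j-X_\ell\|^q]^{1/q}\lesssim n_j^{-1/2}.
$$

*Proof.* The first assertion follows from $\mathbb E[G_\ell^*G_\ell]\le X_\ell\le(1+\gamma)\mathbb E[G_\ell^*G_\ell]$ and the bounds on $G_\ell^{\pm1}$.

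For the second we may assume $q>\max(d,2)$. Since
$$
G^*G'-M(gg')=(G^*-M(g))G'+M(g)(G'-M(g')),
$$
Lemma 3.1 gives $\Psi_\ell(k,k')=M_\ell(\psi)+K$, where $\psi=\frac12(g^2+g'^2)+\frac\gamma2(g-g')^2$ and
$$
\|\psi\|_{W^{1,q}}+\|K\|_{S_q}\lesssim\Gamma(k)^2+\Gamma(k')^2.
$$
Apply (3.2) to the sample mean of $\psi$ in $W^{1,q}(D)$ and to that of $K$ in $S_q$. Both norms control the corresponding operator norm, the first because $W^{1,q}(D)\subset C(\bar D)$. ∎

## 4. Convexity criterion

By Lemma 3.2,
$$
(Hu,u)\asymp\|u\|_*^2:=\alpha\|u\|^2+\|B_L^{-1}u\|^2 .
$$
A control that is small in this norm can become large when restricted to a coarser grid. We quantify this by the deterministic numbers
$$
w_\ell=\max_{\|u\|_*=1}\|T_\ell u\|^2,\qquad a_\ell=\frac{w_\ell+w_{\ell-1}}{\sqrt{n_\ell}} .
$$
Note that $w_\ell\le\|B_LI_\ell^LB_\ell^{-1}\|^2$, with equality for $\alpha=0$. This is the squared discrete $H^2$ norm of the prolongation.

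**Theorem 4.1 (Sufficient condition).** *For every $q<\infty$,*
$$
\mathbb E[\mathcal E^q]^{1/q}\lesssim\sum_{\ell=0}^La_\ell .
$$
*In particular, $\mathbb P[\hat J\text{ is not convex}]\le\mathbb P[\mathcal E>\frac12]\lesssim(\sum_\ell a_\ell)^q$.*

*Proof.* Replacing each $X_\ell^j$ in (2.4) by $X_\ell$ turns $\hat H$ into $H$. Hence
$$
\mathcal E\lesssim\sum_{\ell=0}^L\big(w_\ell\|X_\ell^\ell-X_\ell\|+w_{\ell-1}\|X_{\ell-1}^\ell-X_{\ell-1}\|\big).
$$
Apply Lemma 3.2 and Markov's inequality. ∎

This proof ignores the cancellation between consecutive levels on which MLMC relies. The bound is nevertheless close to sharp. If a control is large on a coarse level and small on the finest, some of the corrections in between must be large. To make this precise, assume that for a fixed $\nu>0$
$$
n_\ell\ge\tfrac12\,2^{\nu(j-\ell)}n_j,\qquad 0\le\ell\le j\le L. \tag{4.1}
$$
For a deterministic $u$ with $\|u\|_*=1$, write
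$$
(\hat Hu,u)=(Hu,u)+Z,\qquad Z=\sum_{\ell=0}^LZ_\ell,
$$
where $Z_\ell$ is the centered contribution of the $\ell$th term in (2.4). The $Z_\ell$ are independent. Put
$$
f_\ell=\|T_\ell u\|^2,\qquad s_\ell=\frac{f_\ell+f_{\ell-1}}{\sqrt{n_\ell}},\qquad |s|^2=\sum_\ell s_\ell^2.
$$

**Lemma 4.2 (Fluctuation in a fixed direction).** *We have $\|Z_\ell\|_{L^4}\lesssim s_\ell$. Under (4.1), there are constants $C_0,c_0>0$ such that $|s|\ge C_0$ implies $\mathbb P[Z\le-c_0|s|]\ge c_0$.*

*Proof.* The first bound follows from Lemma 3.2. By (3.2), it gives $\|Z\|_{L^4}\lesssim|s|$.

The variable $Z_\ell$ is the centered cyclic mean of the symmetric function
$$
Y_\ell(k,k')=(\Psi_\ell T_\ell u,T_\ell u)-(\Psi_{\ell-1}T_{\ell-1}u,T_{\ell-1}u).
$$
Two terms of this mean that share one sample have covariance $\mathbb V[\mathbb E[Y_\ell\mid k]]\ge0$. Hence $\mathbb V[Z_\ell]\ge\mathbb V[Y_\ell]/n_\ell$.

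Put $F_\ell=(X_\ell T_\ell u,T_\ell u)\asymp f_\ell$, so that $\mathbb E[Y_\ell]=F_\ell-F_{\ell-1}$. By Lemma 3.1,
$$
|Y_\ell|\lesssim(\Gamma(k)^2+\Gamma(k')^2)(f_\ell+f_{\ell-1}).
$$
By (A2), the inequality $|Y_\ell|\le\epsilon(f_\ell+f_{\ell-1})$ therefore holds with probability at least some $p_\epsilon>0$, independent of $\ell$ and $u$. It follows that
$$
t_\ell:=\frac{|F_\ell-F_{\ell-1}|}{\sqrt{n_\ell}}\le\epsilon s_\ell+p_\epsilon^{-1/2}\|Z_\ell\|_{L^2}. \tag{4.2}
$$
Both $F_\ell$ and $F_{\ell-1}$ are at most $F_L+\sum_{j\ge\ell}|F_j-F_{j-1}|$, and $F_L\lesssim1$. By (4.1),
$$
s_\ell\lesssim2^{-\nu(L-\ell)/2}+\sum_{j\ge\ell}2^{-\nu(j-\ell)/2}\,t_j .
$$
Young's convolution inequality gives $|s|\le C(1+|t|)$ in the Euclidean norm. Inserting (4.2) with $\epsilon=1/(2C)$ yields $|s|\lesssim1+\|Z\|_{L^2}$.

For large $|s|$ we thus have $\|Z\|_{L^2}\asymp\|Z\|_{L^4}\asymp|s|$. Since $Z$ is centered, Hölder's inequality shows that its negative part satisfies
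$$
\mathbb E[Z_-]=\tfrac12\mathbb E[|Z|]\ge\frac{\|Z\|_{L^2}^3}{2\|Z\|_{L^4}^2}\gtrsim|s|.
$$
The Paley–Zygmund inequality $\mathbb P[Z_-\ge\frac12\mathbb E[Z_-]]\ge\mathbb E[Z_-]^2/(4\mathbb E[Z^2])$ completes the proof. ∎

**Theorem 4.3 (Necessary condition).** *Under (4.1), there are constants $C,c>0$, independent of the prolongations, such that*
$$
\max_\ell a_\ell\ge C\quad\Longrightarrow\quad\mathbb P[\hat J\text{ is not convex}]\ge c .
$$

*Proof.* Suppose $a_\ell\ge C$, and choose $u$ attaining the larger of $w_\ell$ and $w_{\ell-1}$. Then $|s|\ge C/2$, whereas $(Hu,u)\lesssim1$. For $C$ large enough, Lemma 4.2 gives $(\hat Hu,u)<0$ with probability at least $c_0$. ∎

The quantities in the two theorems differ by a factor of at most $L+1$.

## 5. Mapping between levels

For FE, the natural prolongation is the inclusion $V_\ell\subset V_L$. For FV, the inclusion is piecewise constant interpolation. The linear interpolation shown in [19, Figure 2] is instead given in one dimension by
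$$
(Pv)_{2i-1}=\tfrac34v_i+\tfrac14v_{i-1},\qquad(Pv)_{2i}=\tfrac34v_i+\tfrac14v_{i+1}, \tag{5.1}
$$
with odd reflection at the boundary. In $d$ dimensions we take its tensor product, and $I_\ell^L$ is the composition of $L-\ell$ such steps.

Define $m_*=\min(\alpha^{-1/4},m_L)$. This is the highest frequency on the finest grid at which the regularization does not yet dominate the Hessian.

**Lemma 5.1 (Amplification by restriction).**

1. *For FV with linear interpolation, $w_\ell\le\|T_\ell B_L\|^2\le d$.*
2. *For FE, $1+w_\ell\asymp1+m_*/m_\ell$. If $m_\ell\le m_*$, there is a $u$ with $\|u\|_*=1$ and $\|T_\ell u\|^2\gtrsim m_*/m_\ell$ such that $T_ju=0$ for all $j<\ell$.*
3. *For FV with piecewise constant interpolation and $\ell<L$,*
$$
w_\ell\asymp1+\frac{m_*^4}{m_\ell\max(m_\ell,m_*)} .
$$

*Proof of 1.* Let $P_0$ be one step of piecewise constant interpolation in one dimension. It is an isometry. Taking second differences in (5.1) gives
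$$
B_{\ell+1}P=P_0B_\ell, \tag{5.2}
$$
and convexity of the square gives $\|P\|\le1$. In $d$ dimensions, $B_\ell=\sum_aB_\ell^{(a)}$ is a sum of commuting positive operators, one for each coordinate. Applying (5.2) in direction $a$ and $\|P\|\le1$ in the other directions, we obtain
$$
\|B_LI_\ell^Lv\|\le\sum_a\|B_\ell^{(a)}v\|\le\sqrt d\,\|B_\ell v\|.
$$

*Proof of 2.* Let $\Pi_\ell$ be the Ritz projection of the Laplacian onto $V_\ell$, and write $h=h_\ell$. For $\|u\|_*=1$ put $\phi=B_L^{-1}u$. Then $T_\ell u=\Pi_\ell\phi$ and $\|\phi\|\le1$. Also $\|\nabla\phi\|^2=(u,\phi)\le\|u\|\lesssim m_*^2$.

Let $p\in H^2\cap H_0^1$ solve $-\Delta p=\Pi_\ell\phi$, and put $v=\Pi_\ell p$. Integration by parts on each simplex gives
$$
\|\Pi_\ell\phi\|^2=(\nabla v,\nabla\phi)=\sum_F\int_F[\partial_nv]\,\phi ,
$$
where $[\partial_nv]$ is the jump of the normal derivative across an interior face $F$ of level $\ell$. On each simplex $T$, apply the trace inequality
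$$
\|\psi\|_{\partial T}^2\lesssim h^{-1}\|\psi\|_T^2+\|\psi\|_T\|\nabla\psi\|_T .
$$
For $\psi=\nabla(v-p)$ it gives $\sum_F\|[\partial_nv]\|_F^2\lesssim h\|\Pi_\ell\phi\|^2$, by $H^2$ regularity. For $\psi=\phi$ it gives $\sum_F\|\phi\|_F^2\lesssim h^{-1}+m_*$. Therefore $w_\ell\lesssim1+hm_*$.

For the lower bound, choose a simplex of level $\ell$ that does not meet $\partial D$, and a neighbor across one of its faces $F$. If $\ell\ge1$, choose the two with the same parent. Let $v\in V_\ell$ be the hat function at the vertex of the first simplex opposite $F$. Then $|[\partial_nv]|\asymp h^{-1}$ on $F$, and $\|B_\ell v\|\lesssim h^{d/2-2}$.

Let $\psi\ge0$ be a smooth bump of height one, supported inside the union of the two simplices, with extent $\asymp h$ along $F$ and $\asymp1/m_*$ across $F$. Then
$$
\int_F\psi\asymp h^{d-1},\qquad\|\psi\|^2+m_*^{-4}\|\Delta\psi\|^2\lesssim h^{d-1}/m_* .
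$$
Let $u$ be the $L^2$ projection of $-\Delta\psi$ onto $V_L$, so that $T_ju=\Pi_j\psi$ for all $j\le L$. This vanishes for $j<\ell$, since functions in $V_j$ are affine on the support of $\psi$. From $\|\Pi_L\psi-\psi\|\lesssim h_L^2\|\Delta\psi\|$ we get $\|u\|_*^2\lesssim h^{d-1}/m_*$. Finally,
$$
|(\Pi_\ell\psi,B_\ell v)|=|(\nabla\psi,\nabla v)|\asymp h^{d-2},
$$
so $\|T_\ell u\|^2\gtrsim h^d$. Normalizing $u$ proves the claim.

*Proof of 3.* Restriction now means averaging over coarse cells. In one dimension, it multiplies $\sin(\pi\eta x)$ by
$$
\frac{m_\ell\sin(\pi\eta/2m_\ell)}{m_L\sin(\pi\eta/2m_L)} .
$$
At the coarse centers, $\sin(\pi\eta x)=\pm\sin(\pi\xi x)$ with $\xi=\operatorname{dist}(\eta,2m_\ell\mathbb Z)$, and the factor above has modulus $\asymp\xi/\eta$. Write $\eta\to\xi$ if this relation holds in every coordinate. Since $\|e_\eta\|_*^{-2}\asymp\min(|\eta|,m_*)^4$, maximizing within each class of frequencies gives
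$$
w_\ell\asymp\max_\xi\ |\xi|^{-4}\sum_{\eta\to\xi}\Big(\sum_a\min(\eta_a,m_*)^4\Big)\prod_b\frac{\xi_b^2}{\eta_b^2}.
$$
Each interval $[jm_\ell,(j+1)m_\ell]$ with $0\le j<m_L/m_\ell$ contains exactly one $\eta_b\to\xi_b$. Thus $\sum_{\eta_b\to\xi_b}\xi_b^2/\eta_b^2\asymp1$, and
$$
w_\ell\asymp1+\sum_{1\le j<m_L/m_\ell}\frac{\min(jm_\ell,m_*)^4}{(jm_\ell)^2}.
$$
The lower bound here comes from $\xi=(1,\dots,1)$. Splitting the sum at $j=m_*/m_\ell$ gives the claim. ∎

We now take $L\ge1$ and geometric sample sizes
$$
n_\ell=\lceil n_L2^{\nu(L-\ell)}\rceil,\qquad\nu>0, \tag{5.3}
$$
which satisfy (4.1).

**Theorem 5.2 (Sample size thresholds).** *In the three cases of Lemma 5.1, define respectively*
$$
n_c=1,\qquad n_c=1+\frac{m_*^2}{m_L^\nu},\qquad n_c=1+\frac{m_*^6+m_*^{4+\nu}}{m_L^\nu}+\frac{m_*^8}{m_L^4}.
$$
*Assume $\nu\ne2$ in the second case and $\nu\notin\{2,4\}$ in the third. Then, for every $q<\infty$,*
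$$
\mathbb P[\hat J\text{ is not convex}]\le\mathbb P[\mathcal E>\tfrac12]\lesssim(n_c/n_L)^{q}.
$$
*Conversely, there is a constant $c>0$ such that $\mathbb P[\hat J\text{ is not convex}]\ge c$ whenever $n_L\le c\,n_c$.*

*Proof.* Consider $(1+w_\ell+w_{\ell-1})(m_\ell/m_L)^{\nu/2}$. By Lemma 5.1, it is comparable to $(m_\ell/m_L)^{\nu/2}$ plus, in the last two cases, a sequence that is geometric on each side of $m_\ell=m_*$. The assumptions on $\nu$ exclude the ratio one. The sum and the maximum over $\ell$ are therefore both comparable to the largest of the values at $\ell=0$, at $m_\ell\asymp m_*$ and at $\ell=L$. That value is $\asymp\sqrt{n_c}$. Hence
$$
\sqrt{n_L}\sum_\ell a_\ell\lesssim\sqrt{n_c}\lesssim1+\sqrt{n_L}\max_\ell a_\ell ,
$$
and Theorems 4.1 and 4.3 apply. ∎

At the excluded values of $\nu$, the same proof gives the first bound with $(L+1)^2n_c$ in place of $n_c$, and the converse is unchanged.

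*Remark.* If the level variances decay like $m_\ell^{-4}$ and a sample costs $m_\ell^\kappa$, the usual MLMC allocation has $\nu=2+\kappa/2>2$. Then $n_c\asymp1$ for finite elements as well. If instead $\nu<2$ and $\alpha\ge m_L^{-4}$, the coarsest level needs of order $\alpha^{-1/2}$ samples for finite elements and $\alpha^{-3/2}$ for piecewise constants.

For finite elements, the probability of failure below the threshold tends to one.

**Theorem 5.3 (Loss of convexity).** *Consider FE with (5.3) and a fixed $\nu<2$. Along any sequence of problems with $n_0/m_*^2\to0$, the probability that $\hat J$ is convex tends to zero.*

*Proof.* Fix integers $N$ and $K$. For $0\le i<N$, take the control of Lemma 5.1(2) on level $\ell=iK$. It has $Z_j=0$ for $j<iK$, and
$$
|s|\gtrsim m_*m_{iK}^{\nu/2-1}n_0^{-1/2}\to\infty .
$$
By Lemmas 4.2 and 5.1, the tail $\sum_{j\ge(i+1)K}Z_j$ has $L^2$ norm $\lesssim2^{-(1-\nu/2)K}|s|+1$. Its modulus therefore exceeds $c_0|s|/3$ with probability at most $\delta=C2^{-(2-\nu)K}+o(1)$. By Lemma 4.2, the event
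$$
\sum_{iK\le j<(i+1)K}Z_j\le-\tfrac23c_0|s|
$$
has probability at least $c_0-\delta$. These $N$ events involve disjoint sets of samples and are independent. If one of them occurs and the corresponding tail is small, then $\hat J$ is not convex. Hence
$$
\mathbb P[\hat J\text{ is convex}]\le(1-c_0+\delta)^N+N\delta .
$$
Pass to the limit along the sequence, then let $K\to\infty$, and then $N\to\infty$. ∎

## 6. The untruncated field

The constants above depend on the KL truncation. We now remove the truncation, and let $z$ be the centered Gaussian field with covariance (2.1). We use FV with linear interpolation and write $m=m_L$. The Hölder norms of $z$ of every order below $1/2$ have all moments, as do $k_{\max}$ and $1/k_{\min}$; see [7].

For a random $U\ge0$ and a number $t>0$, write $U\preceq t$ if
$$
\mathbb E[U^q]^{1/q}\le C_{q,\epsilon}\,m^\epsilon t\qquad\text{for all }q<\infty,\ \epsilon>0 .
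$$
This relation is preserved by products and by sums of polylogarithmically many terms. It implies that, for every $\epsilon>0$, we have $U\le m^\epsilon t$ with probability tending to one.

For $1/m\lesssim\delta\le1$, extend $z$ by projection onto $\bar D$, mollify it at scale $\delta$, and put $k_\delta=e^{z_\delta}$. Then
$$
k_\delta\ge k_{\min},\qquad\|k-k_\delta\|_\infty\preceq\delta^{1/2},\qquad\Gamma(k_\delta)+\|k_\delta\|_{W^{1,\infty}}\preceq\delta^{-1/2}. \tag{6.1}
$$

### 6.1. Regularity in the mean

Fix a level $\ell\le L$, drop its index, and put $|v|_s=\|B^{s/2}v\|$. For $\varphi\in V_\ell$, write $\varphi/k=M(1/k)\varphi$ and $f=B\varphi-A(\varphi/k)$. Then
$$
G\varphi=\varphi/k+A^{-1}f,\qquad(f,p)=h^{d-2}\sum_x\varphi(x)\sum_{x'}b_{xx'}\,(p(x)-p(x')), \tag{6.2}
$$
where $b_{xx'}=1-k_{xx'}/k(x)$. Hölder continuity gives
$$
\max_{x,x'}|b_{xx'}|\preceq h^{1/2},\qquad\max_{x,x'}\big|b_{xx'}-z(x)+z\big(\tfrac{x+x'}2\big)\big|\preceq h . \tag{6.3}
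$$
In particular, by (2.2) and (2.3),
$$
\sup_{\|\varphi\|=1}|f|_{-1}\preceq m^{1/2},\qquad\|G\|\preceq m^{1/2}. \tag{6.4}
$$
The factor $m^{1/2}$ disappears if $\varphi$ is chosen independently of $k$. Improved regularity after averaging is also known in stochastic homogenization [3], but the argument below does not use that theory.

**Lemma 6.1 (Regularity in the mean).** *Uniformly in $\ell\le L$:*

1. *$\|B^{1/4}A^{-1}B^{3/4}\|\preceq1$;*
2. *$|G\varphi-\varphi/k|_{1/2}\preceq\|\varphi\|$ for deterministic $\varphi\ne0$;*
3. *$\|X_\ell\|+\|X_\ell^{-1}\|\preceq1$.*

*Proof of 1.* Let $O=B^{1/2}A^{-1}B^{1/2}$, and define $O_\delta$ in the same way from $k_\delta$. The resolvent identity, (6.1) and Lemma 3.1 give
$$
\|O-O_\delta\|\le\|k-k_\delta\|_\infty/k_{\min}^2\preceq\delta^{1/2},\qquad\|B^{1/2}O_\delta B^{-1/2}\|=\|G(k_\delta)\|\preceq\delta^{-1/2}.
$$
For dyadic $N$, let $E_N$ be the spectral projection of $B^{1/2}$ onto $[N,2N)$. If $N\ge N'$, the choice $\delta=N'/N$ gives
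$$
\|E_NOE_{N'}\|\preceq\delta^{1/2}+\delta^{-1/2}N'/N=2(N'/N)^{1/2}.
$$
For $N<N'$ the same bound follows from $\|O\|\le1/k_{\min}$. Summing the $O(\log^2m)$ blocks gives $\|B^{1/4}OB^{-1/4}\|\preceq1$. Now take adjoints.

*Proof of 2.* By part 1 it suffices to show $|f|_{-3/2}\preceq\|\varphi\|$. Replace $b_{xx'}$ in (6.2) by $z(x)-z(\frac{x+x'}2)$. By (6.3), this changes $f$ by $\preceq\|\varphi\|$ in the norm $|\cdot|_{-1}$. What remains is a sum of $2d$ Gaussian vectors, one for each direction $x'-x$. Consider the vector $f^{(1)}$ that belongs to the positive first coordinate direction. The others are treated in the same way.

Write $x=(x_1,\tilde x)$ and $\xi=(\xi_1,\tilde\xi)$. The increments of $z$ occurring in $f^{(1)}$ have covariance matrix $C_1\otimes\tilde C$, where $\tilde C$ has unit diagonal. The matrix $C_1$ has diagonal entries $O(h)$. Its other entries are $O(h^2)$, because the intervals are disjoint and $e^{-|s-t|/\lambda}$ is smooth on each side of $s=t$. Thus $\|C_1\|\lesssim h$.

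Moreover, $e_\xi(x)-e_\xi(x')=h\,c(x_1)e_{\tilde\xi}(\tilde x)$ with $|c|\le\pi\xi_1$. Let $\tilde z$ be a centered Gaussian vector with covariance $\tilde C$. Using the grid inner product in $\tilde x$, we get
$$
\mathbb E[(f^{(1)},e_\xi)^2]\lesssim h\,\xi_1^2\sum_{x_1}\mathbb E\big[(\varphi(x_1,\cdot)\tilde z,e_{\tilde\xi})^2\big].
$$
By Bessel's inequality, the sum of the right side over $\tilde\xi$ is $\lesssim\xi_1^2\|\varphi\|^2$. Since $|\xi|^{-3}\le\xi_1^{-3}$,
$$
\mathbb E\big[|f^{(1)}|_{-3/2}^2\big]\lesssim\|\varphi\|^2\sum_{\xi_1\le m}\xi_1^{-1}.
$$
All moments of the norm of a Gaussian vector are equivalent, so part 2 follows.

*Proof of 3.* The bound on $X_\ell$ follows from part 2. By Jensen's inequality, $X_\ell\ge\bar G^*\bar G$ with $\bar G=\mathbb E[G]$. It remains to bound $\bar G^{-1}$.

Write $\|\cdot\|_{s\to t}$ for the operator norm from $|\cdot|_s$ to $|\cdot|_t$. By (2.3), $\mathbb E[A^{-1}]\asymp B^{-1}$, so $\|\bar G^{\pm1}\|_{1\to1}\lesssim1$. By stationarity, $\mu=\mathbb E[1/k(x)]$ does not depend on $x$. Hence $K=I-\bar G/\mu$ satisfies $\|K\|_{0\to1/2}\preceq1$, by part 2, and $\|K\|_{1\to1}\lesssim1$.

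Interpolation gives $\|K\|_{s\to(1+s)/2}\preceq1$ for $0\le s\le1$. Iterating this and using $\|B\|\lesssim m^2$, we find $\|K^j\|_{0\to1}\preceq m^{2^{-j}}$ for each fixed $j$. The identity
$$
\bar G^{-1}=\mu^{-1}\sum_{i<j}K^i+\bar G^{-1}K^j
$$
now gives $\|\bar G^{-1}\|\preceq m^{2^{-j}}$. Since $j$ is arbitrary, part 3 follows. ∎

### 6.2. The threshold

**Theorem 6.2 (Threshold for the exponential covariance).** *Let $L\to\infty$, with $d\ge1$, $\gamma\ge0$ and $\theta$ fixed.*

1. *If $\theta>1$ and $n_\ell\ge m_L^\theta$ for all $\ell$, then $\mathbb E[\mathcal E]\to0$ uniformly in $\alpha$. In particular, $\mathbb P[\hat J\text{ is convex}]\to1$.*
2. *If $\theta<1$, $n_L\le m_L^\theta$ and $\alpha\le m_L^{-4}$, then $\mathbb P[\hat J\text{ is convex}]\to0$, whatever the sample sizes on the other levels.*

*Proof of 1.* For independent centered symmetric $N\times N$ matrices, [18, Theorem I] gives
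$$
\mathbb E\Big[\Big\|\sum_i\Xi_i\Big\|\Big]\lesssim\sqrt{\log 2N}\,\Big\|\sum_i\mathbb E[\Xi_i^2]\Big\|^{1/2}+\log(2N)\,\mathbb E\big[\max_i\|\Xi_i\|^2\big]^{1/2}.
$$
By (6.4), $\|\Psi_\ell\|\preceq m$. Since $\Psi_\ell\ge0$,
$$
\|\mathbb E[\Psi_\ell^2]\|\le m^{1+\epsilon}\|X_\ell\|+\mathbb E\big[\|\Psi_\ell\|^2\mathbf 1_{\{\|\Psi_\ell\|>m^{1+\epsilon}\}}\big]\lesssim m^{1+2\epsilon}.
$$
The maximum of $n$ copies of $\|\Psi_\ell\|$ has $L^2$ norm $\lesssim n^\epsilon m^{1+\epsilon}$, as one sees by using a high moment. Applying the matrix inequality to each class of disjoint pairs gives, for every $\epsilon>0$,
$$
\mathbb E[\|X_\ell^j-X_\ell\|]\lesssim m^\epsilon\Big(\sqrt{m/n_j}+m\,n_j^{\epsilon-1}\Big).
$$
Lemmas 5.1(1) and 6.1(3) give $\|T_\ell u\|^2\lesssim m^\epsilon(Hu,u)$. Sum over the $O(\log m)$ levels as in Theorem 4.1, and take $\epsilon$ small.

*Proof of 2.* We construct a direction of negative curvature from the single sample $k=e^z=k_{L,1}$. Let
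$$
\tau_i=h_L^{-1/2}\big(z(ih_L,0,\dots,0)-z((i-1)h_L,0,\dots,0)\big),
$$
and let $i^\sharp$ denote the other fine interval in the coarse interval that contains the $i$th one. At a cell center $x$ with $x_1=(i-\frac12)h_L$, put
$$
\phi(x)=\tau_{i^\sharp}\,\mathbf 1_{\{x_1<1/2\}}\prod_{a\ge2}\sin(\pi x_a),\qquad u=B_L\phi . \tag{6.5}
$$
Then $\|\phi\|\preceq1$. Exchanging neighboring increments removes the correlation of $\phi$ with the increments of $z$ on the fine grid, but preserves it on the coarse grid. Appendix A shows that, for every small $\epsilon>0$ and with probability tending to one,
$$
\|G_L(k)T_Lu\|^2\le m^{1-1/(d+2)+\epsilon},\qquad\|G_{L-1}(k)T_{L-1}u\|^2\ge m^{1-\epsilon}. \tag{6.6}
$$
The definition of $X_\ell^j$ gives
$$
\frac1{n_j}\sum_i\|G_\ell(k_{j,i})v\|^2\le(X_\ell^jv,v)\le\frac{1+2\gamma}{n_j}\sum_i\|G_\ell(k_{j,i})v\|^2.
$$
Keeping only one negative term in (2.4), we obtain
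$$
(\hat Hu,u)\le R+\frac1{n_L}\Big((1+2\gamma)\|G_L(k)T_Lu\|^2-\|G_{L-1}(k)T_{L-1}u\|^2\Big).
$$
Here $R\ge0$ consists of $\alpha\|u\|^2\lesssim\|\phi\|^2$ and the positive terms of all other samples. Those samples are independent of $u$. Conditioning on $k$ and applying Lemmas 5.1(1) and 6.1(3) shows that $\mathbb E[R]\lesssim m^{\epsilon/2}$. With probability tending to one, we therefore have
$$
(\hat Hu,u)\le m^\epsilon-n_L^{-1}\big(m^{1-\epsilon}-(1+2\gamma)m^{1-1/(d+2)+\epsilon}\big).
$$
This is negative for large $m$ if $2\epsilon<\min(1-\theta,1/(d+2))$. ∎

## 7. Consequences for the optimization

We return to assumption (A1). The cost analysis in [19, §7.1.3] assumes linear convergence of the optimization method. For fixed samples, the spectral equivalence provides it, with a rate that is independent of the mesh and of $\alpha$ after preconditioning. Let $\bar u$ be the minimizer of $J$.

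**Corollary 7.1 (Minimization of the MLMC functional).** *On the event $\mathcal E\le\frac12$, the functional $\hat J$ has a unique minimizer $\hat u$. The conjugate gradient method with preconditioner $\alpha I+B_L^{-2}$ reduces the error in $\|\cdot\|_*$ by a factor $\epsilon\le\frac12$ in $\lesssim\log(1/\epsilon)$ steps. Moreover,*
$$
J(\hat u)-J(\bar u)\le\|H^{-1/2}\nabla\hat J(\bar u)\|^2 .
$$

*Proof.* We have $\frac12H\le\hat H\le\frac32H$ and $H\asymp\alpha I+B_L^{-2}$, so the preconditioned condition number is bounded. The last bound follows from $\hat u-\bar u=-\frac12\hat H^{-1}\nabla\hat J(\bar u)$ and $J(\hat u)-J(\bar u)=\|H^{1/2}(\hat u-\bar u)\|^2$. ∎

For FV, the preconditioner is inverted by fast sine transforms. Convexity of $\hat J$ on $V_L$ also covers convex control constraints and controls supported on a subdomain.

## 8. Conclusions and further work

The number of samples that makes the MLMC cost functional convex is governed by the discrete $H^2$ stability of the iterated prolongation and by the smoothness of the coefficient. For linear interpolation between cell centers and a truncated field, as in [19], this number is independent of the mesh and of the regularization. Less smooth prolongations lead to the thresholds of Theorem 5.2. Without truncation, about one sample per grid point in a single coordinate direction is necessary and sufficient for convexity at all $\alpha\ge0$.

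The constants have not been made explicit, so the results give orders of magnitude and do not certify a particular computation. Theorem 6.2 leaves a factor $m_L^{o(1)}$ undetermined, and does not give the threshold for $\alpha\gg m_L^{-4}$. Partial observation of the state and nonlinear state equations are also left open.

## Appendix A. Proof of (6.6)

**Reduction to two levels.** Let $\bar\phi\in V_{L-1}$ be defined by (6.5) at the coarse centers, with $\tau_{i^\sharp}$ replaced by the mean of the two increments in the coarse interval. In the first coordinate, (5.2) gives $P^*B_L=B_{L-1}P_0^*$. In each other coordinate, $\sin(\pi x_a)$ is an eigenvector of the second difference with eigenvalue at most $\pi^2$, and $P^*$ multiplies it by $\cos^3(\pi h_L/2)$. Therefore $I_L^{L-1}u=c_LB_{L-1}\bar\phi+r$, with $c_L\to1$ and $\|r\|\preceq1$.

Since $T_Lu=\phi$, it suffices by (6.2) to prove the two bounds for $\|A^{-1}f\|^2$. Here $\varphi=\phi$ on level $L$, and $\varphi=\bar\phi$ on level $L-1$. Let $h$ be the mesh width of the level in question.

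**Fourier coefficients of $f$.** Let $\zeta_a(x)$ be $h^{-1/2}$ times the increment of $z$ between the midpoints of the two faces of cell $x$ in direction $a$. Taylor expansion of $e_\xi$ in (6.2), together with (6.3), gives
$$
|(f,e_\xi)-h^{-1/2}Q_\xi|\preceq|\xi|^2,\qquad Q_\xi=h^d\sum_x\sum_a\varphi(x)\zeta_a(x)\,\partial_ae_\xi(x). \tag{A.1}
$$
This includes the boundary cells, since $e_\xi$ is odd across $\partial D$.

The product form of (2.1) gives the following covariances. All $\tau_i$ and $\zeta_a(x)$ have bounded variance, and $\operatorname{Cov}[\tau_i,\tau_j]=O(h)$ for $i\ne j$. Also $\operatorname{Cov}[\tau_i,\zeta_a(x)]=O(h)$, unless $a=1$ and the $i$th fine interval lies in the $x_1$-interval of cell $x$. On level $L-1$, this exceptional covariance equals
$$
\sqrt2\,\sigma^2\lambda^{-1}e^{-(x_2+\dots+x_d)/\lambda}+O(h). \tag{A.2}
$$
By Wick's formula, the covariance of $\varphi(x)\zeta_a(x)$ and $\varphi(x')\zeta_b(x')$ is bounded, and it is $O(h)$ when $|x_1-x_1'|>2h$. Hence $\mathbb V[Q_\xi]\lesssim h|\xi|^2$ on both levels.

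**Fine level.** Since $i^\sharp\ne i$, we have $\mathbb E[\phi(x)\zeta_a(x)]=O(h)$ for all $x$ and $a$. Thus (A.1) gives $\mathbb E[(f,e_\xi)^2]\lesssim m^\epsilon|\xi|^4$. Using this for $|\xi|\le N$ and (6.4) for $|\xi|>N$, we get
$$
\mathbb E\big[|f|_{-3/2}^2\big]\lesssim m^\epsilon\big(N^{d+1}+m/N\big).
$$
Take $N=m^{1/(d+2)}$. Since $\epsilon$ is arbitrary, Markov's inequality and Lemma 6.1(1) prove the first bound in (6.6).

**Coarse level.** Take $\xi=(1,\dots,1)$ and write $e=e_\xi$. By (A.2) and the variance bound, $Q_\xi$ converges in probability to
$$
\frac{\sqrt2\,\sigma^2}{\lambda}\Big(\int_0^1e^{-t/\lambda}\sin^2(\pi t)\,dt\Big)^{d-1}>0 .
$$
Hence $(f,e)\ge c\,m^{1/2}$ with probability tending to one, for some $c>0$.

Put $y=A^{-1}f$, so that $|y|_1\preceq m^{1/2}$ by (6.4). For $\delta=m^{-\epsilon/2}$,
$$
(f,e)=(y,Ae)\le\|y\|\,\|A(k_\delta)e\|+\|k-k_\delta\|_\infty\,|y|_1\,|e|_1 .
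$$
By (6.1), the last term is $\preceq m^{1/2-\epsilon/4}$, and $\|A(k_\delta)e\|\lesssim\|k_\delta\|_{W^{1,\infty}}\preceq m^{\epsilon/4}$. It follows that $\|y\|\ge m^{1/2-\epsilon/3}$ with probability tending to one. This proves the second bound in (6.6). ∎
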